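# A short convergence proof for the randomized incremental primal-dual method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the $O(1/N)$ bounds of Chen, Chen and Ye on the primal residual and the consensus error of their randomized incremental primal-dual method. We derive both bounds from a single one-step inequality. The consensus error is obtained by summing the dual updates, so no supremum over dual variables is needed. The published statement is false as printed, and we give two counterexamples. It becomes true once the monotonicity condition on the step sizes is reversed and the consensus bound is multiplied by 3. No factor below 2 would suffice. The residual bound and the step size threshold are unchanged, and the consensus bound holds in the stronger root-mean-square sense.

*Keywords:* Decentralized consensus optimization; primal-dual method; random dual update; martingale.

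*Mathematics Subject Classification:* 90C06, 90C25, 90C30

## 1. Introduction

This paper concerns the decentralized consensus optimization problem

$$\min_{\hat x\in\mathbb R^n}\ \sum_{i=1}^m f_i(\hat x) \tag{1.1}$$

on a connected graph with $m\ge2$ nodes, where the convex function $f_i$ is known only to node $i$. Give node $i$ its own variable $x_i$, and write $x=[x_1;\dots;x_m]$ and $f(x)=\sum_i f_i(x_i)$. We assume that $\nabla f$ is $L_f$-Lipschitz continuous.

Let $A$ and $D$ be the adjacency and degree matrices, let $L=I-D^{-1/2}AD^{-1/2}$, and put $M=L\otimes I_n$. Denote the $i$th block row of $M$ by $M_i$ and its operator norm by $l_i$. Since $L$ is symmetric, with spectrum in $[0,2]$ and unit diagonal, we have

$$M=M^\top,\qquad \|M\|\le2,\qquad l_i\ge1. \tag{1.2}$$

Chen, Chen and Ye [5] approach (1.1) through the saddle point problem

$$\min_{x\in X}\ \max_{z\in\mathbb R^{mn}}\ f(x)+\langle Mx,z\rangle. \tag{1.3}$$

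Here $X=X_1\times\dots\times X_m$ is closed and convex, and $X=\mathbb R^{mn}$ for (1.1). (On an irregular graph one should take $L=D-A$ for $Mx=0$ to express consensus. Remark 4.1 covers this choice and every other nonzero symmetric $M$.)

Fix a saddle point $(x^*,z^*)$ of (1.3), and set $Q(x,z)=f(x)-f(x^*)+\langle Mx,z\rangle$. Then

$$Mx^*=0,\qquad Q(x,z^*)\ge0\quad\text{for all }x\in X. \tag{1.4}$$

The main result of [5], Theorem 3.1 there, gives $O(1/N)$ bounds on the primal residual and the consensus error after $N$ iterations of the randomized incremental primal-dual (RIPD) method. Its proof uses a perturbed duality gap function, a proposition about that function, four lemmas, and a long rearrangement of sums that couple consecutive random indices.

We make two contributions. The first is a self-contained proof with one lemma, in which only the current random index appears. The dual update expresses the consensus error exactly as a boundary term minus a martingale, and the lemma controls both.

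The second is a correction of the statement. The proximal weights $\eta_t$ should be nonincreasing, as the proof in [5] assumes, whereas the printed hypothesis makes them nondecreasing. Also, the printed consensus bound fails even for constant $\eta_t$. We prove it with an extra factor 3 and show that a factor of at least 2 is necessary.

Section 2 discusses earlier work, and Sec. 3 states the method and the theorem. The proof is in Sec. 4, the counterexamples are in Sec. 5, and Sec. 6 concludes.

## 2. Related Work

RIPD descends from the primal-dual method of Chambolle and Pock [4]. Randomized versions that extrapolate both variables were developed by Zhang and Xiao [10] and by Lan and Zhou [7], mainly for strongly convex problems. Lan, Lee and Zhou [6] obtained $O(1/N)$ optimality and feasibility bounds for a deterministic decentralized primal-dual method by means of a gap function. The analysis in [5] takes a similar route, and we know of no other analysis of RIPD.

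For a randomized method, that route requires the expectation of a supremum, which a bound for each fixed comparison point does not control. Alacaoglu, Fercoq and Cevher [2] identified this issue in the analysis of the stochastic primal-dual hybrid gradient method [3]. They resolved it by a further argument that separates the sampling error from the supremum, and they deduced feasibility bounds from a smoothed gap. Expected gap bounds for other randomized methods appear in [1, 8, 9]. Among these, the work of Song, Lin, Wright and Diakonikolas [8] is closest to our setting. It exploits linearity in the dual variable and derives feasibility by evaluating the gap at a random multiplier. These papers treat iterations different from RIPD. The same issue affects the proof in [5], as we explain at the end of Sec. 5.

Several ingredients below are borrowed. A potential made of squared distances and a bilinear correction goes back to [4], and is used with sampling in [5, 7, 10]. Summing multiplier updates to measure infeasibility is a familiar device for deterministic augmented Lagrangian methods. Controlling the accumulated sampling variance by the squared dual increments is an idea of [2]. Our simplification is to apply these directly to the vector $M\underline x^N$, which removes the supremum, the smoothing and the random comparison point.

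## 3. The Randomized Incremental Primal-Dual Method

Fix $\tau>0$ and positive probabilities $p_1,\dots,p_m$. Below is Algorithm 1 of [5] with the values $\theta_t=1$ and $\tau_t=\tau$ that its theorem prescribes. The unconstrained dual subproblem is written in closed form.

**Algorithm 1 (RIPD).** Choose $x^0=x^1\in X$ and $z^1\in\mathbb R^{mn}$. For $t=1,\dots,N$, draw $i_t$ independently of the past with $\operatorname{Prob}[i_t=i]=p_i$, and set

$$\bar x^t=2x^t-x^{t-1}, \tag{3.1}$$

$$z_i^{t+1}=\begin{cases}z_i^t+\tau^{-1}M_i\bar x^t,& i=i_t,\\ z_i^t,& i\ne i_t,\end{cases} \tag{3.2}$$

$$\tilde z_i^{t+1}=z_i^t+p_i^{-1}(z_i^{t+1}-z_i^t),\qquad i=1,\dots,m, \tag{3.3}$$

$$x^{t+1}=\arg\min_{x\in X}\ \langle\nabla f(x^t)+M\tilde z^{t+1},x\rangle+\frac{\eta_t}{2}\|x-x^t\|^2. \tag{3.4}$$

Return $\underline x^N=N^{-1}\sum_{t=1}^Nx^{t+1}$.

We write $\underline p=\min_ip_i$, $\bar l=\max_il_i$, and

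$$\kappa=\max_i\frac{l_i^2}{\tau p_i},\qquad R^2=\eta_1\|x^*-x^1\|^2+\sum_{i=1}^m\frac{\tau}{p_i}\|z_i^*-z_i^1\|^2.$$

**Theorem 3.1.** *Suppose that*

$$\eta_1\ge\eta_2\ge\dots\ge\eta_N\ge L_f+4\kappa. \tag{3.5}$$

*Then the output of Algorithm 1 satisfies*

$$\mathbb E[f(\underline x^N)-f(x^*)]\le\frac{\eta_1\|x^*-x^1\|^2}{2N}+\frac1N\sum_{i=1}^m\frac{\tau\|z_i^1\|^2}{2p_i} \tag{3.6}$$

*and*

$$\mathbb E\|M\underline x^N\|\le\big(\mathbb E\|M\underline x^N\|^2\big)^{1/2}\le\frac{3R}{N}\sqrt{\frac{\tau}{\underline p}}\le\frac{3B}{N}. \tag{3.7}$$

*Here $B=U\|x^*-x^1\|+\sum_iV_i\|z_i^*-z_i^1\|$, with the constants of* [5]:

$$U=\frac{\tau}{\underline p}\sqrt{\frac{\eta_1}{2\underline C}}+\bar l\sqrt{\frac{\eta_1}{2C}},\qquad V_i=\frac{\tau}{\underline p}\sqrt{\frac{\tau}{2p_i\underline C}}+\bar l\sqrt{\frac{\tau}{2p_iC}},$$

$$C=\frac{\eta_N-L_f}{4}-\sum_{i=1}^m\frac{p_il_i^2}{2\tau},\qquad \underline C=\min_i\left\{\frac{\tau}{2p_i}-\frac{l_i^2}{\eta_N-L_f}\right\}.$$

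The statement in [5] has $\eta_t\ge\eta_{t-1}$ in (3.5), and claims $\mathbb E\|M\underline x^N\|\le B/N$. Section 5 shows that neither can be kept. The parameter choices recommended in [5] have constant $\eta_t$, and they are all covered.

**Corollary 3.1.** *Let $\alpha\in[0,2]$, $p_i=l_i^\alpha/\sum_jl_j^\alpha$ and $\eta_t=L_f+4\tau^{-1}\bar l^{\,2-\alpha}\sum_jl_j^\alpha$. Then* (3.6) *and* (3.7) *hold.*

Indeed, $\eta_t=L_f+4\kappa$ for these choices. The case $\alpha=0$ is uniform sampling, and $\alpha>0$ is importance sampling.

## 4. Convergence Analysis

Let $H$ be the block diagonal matrix with blocks $(\tau/p_i)I_n$, and write $\|v\|_H^2=\langle Hv,v\rangle$ and $\|v\|_*^2=\langle H^{-1}v,v\rangle$. Put $\delta^t=x^t-x^{t-1}$, so that $\delta^1=0$, and put $\eta_{N+1}=\eta_N$. Let $\mathbb E_t$ denote expectation given $i_1,\dots,i_{t-1}$. All random variables below take finitely many values.

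The sampling error at step $t$ is $\xi^t=H(z^{t+1}-z^t)-M\bar x^t$. By (3.2), and because a variance is at most the second moment,

$$\mathbb E_t\xi^t=0,\qquad \mathbb E_t\|\xi^t\|_*^2\le\mathbb E_t\|z^{t+1}-z^t\|_H^2=\tau^{-1}\|M\bar x^t\|^2. \tag{4.1}$$

Since $x^{t+1}=\bar x^t+\delta^{t+1}-\delta^t$, we have the identity on which the proof rests:

$$Mx^{t+1}+\xi^t=H(z^{t+1}-z^t)+M(\delta^{t+1}-\delta^t). \tag{4.2}$$

For a deterministic $z\in\mathbb R^{mn}$, define

$$\Psi_t(z)=\|z^t-z\|_H^2+2\langle M\delta^t,z^t-z\rangle,\qquad \Phi_t(z)=\eta_t\|x^t-x^*\|^2+\Psi_t(z)+\frac2\tau\|M\delta^t\|^2.$$

Completing the square and using $\|v\|_*^2\le\|v\|^2/\tau$ gives

$$\Phi_t(z)\ge\|H(z^t-z)+M\delta^t\|_*^2+\eta_t\|x^t-x^*\|^2+\tau^{-1}\|M\delta^t\|^2. \tag{4.3}$$

**Lemma 4.1.** *Assume* (3.5), *and let $c=1/6$. For every deterministic $z$ and $1\le t\le N$,*

$$\mathbb E_t\big[\Phi_{t+1}(z)+2Q(x^{t+1},z)\big]+\frac c\tau\|M\bar x^t\|^2\le\Phi_t(z). \tag{4.4}$$

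**Proof.** Convexity and smoothness of $f$ give the first inequality below, and the optimality condition of (3.4) gives the second:

$$\begin{aligned}f(x^{t+1})-f(x^*)&\le\langle\nabla f(x^t),x^{t+1}-x^*\rangle+\tfrac{L_f}{2}\|\delta^{t+1}\|^2\\&\le-\langle M\tilde z^{t+1}+\eta_t\delta^{t+1},x^{t+1}-x^*\rangle+\tfrac{L_f}{2}\|\delta^{t+1}\|^2.\end{aligned}$$

We have $2\langle\delta^{t+1},x^{t+1}-x^*\rangle=\|x^{t+1}-x^*\|^2-\|x^t-x^*\|^2+\|\delta^{t+1}\|^2$. Together with $Mx^*=0$ and $\eta_t-L_f\ge4\kappa$, this yields

$$2Q(x^{t+1},\tilde z^{t+1})+\eta_t\|x^{t+1}-x^*\|^2+4\kappa\|\delta^{t+1}\|^2\le\eta_t\|x^t-x^*\|^2. \tag{4.5}$$

For the dual step, let $i=i_t$ and

$$(a,\ a',\ b)=(\tau p_i)^{-1/2}\,(M_i\delta^t,\ M_i\delta^{t+1},\ M_i\bar x^t).$$

Expanding $\Psi_{t+1}$ and using (4.2), (3.2) and (3.3), we find

$$\begin{aligned}\Psi_{t+1}(z)-\Psi_t(z)&=2\langle Mx^{t+1}+\xi^t,z^t-z\rangle+\|b\|^2+2p_i\langle a',b\rangle,\\ \langle Mx^{t+1},\tilde z^{t+1}-z^t\rangle&=\langle b+a'-a,b\rangle.\end{aligned}$$

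Hence

$$\Psi_{t+1}(z)-\Psi_t(z)=2\langle Mx^{t+1},\tilde z^{t+1}-z\rangle+2\langle\xi^t,z^t-z\rangle+r, \tag{4.6}$$

where $r=2\langle a,b\rangle-2(1-p_i)\langle a',b\rangle-\|b\|^2$. Since $\frac12+\frac13+c=1$, Young's inequality gives

$$r\le2\|a\|^2+3(1-\underline p)^2\|a'\|^2-c\|b\|^2. \tag{4.7}$$

Here $\mathbb E_t\|a\|^2=\|M\delta^t\|^2/\tau$ and $\mathbb E_t\|b\|^2=\|M\bar x^t\|^2/\tau$, while $\|a'\|^2\le\kappa\|\delta^{t+1}\|^2$ for every outcome. Add (4.5) and (4.6), and apply $\mathbb E_t$. With $\gamma=4-3(1-\underline p)^2$, the result is

$$\mathbb E_t\big[2Q(x^{t+1},z)+\eta_t\|x^{t+1}-x^*\|^2+\Psi_{t+1}(z)+\gamma\kappa\|\delta^{t+1}\|^2\big]+\frac c\tau\|M\bar x^t\|^2\le\Phi_t(z).$$

As $\eta_{t+1}\le\eta_t$, it remains to check that $2\|M\|^2\le\gamma\tau\kappa$. If $\underline p\ge1/3$, then $\gamma\ge2$, and $\|M\|^2\le\sum_jl_j^2\le\tau\kappa$. If $\underline p\le1/3$, then $\gamma-8\underline p=(1-3\underline p)(1+\underline p)\ge0$, and (1.2) gives $\|M\|^2\le4\le4\underline p\tau\kappa$. □

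**Proof of Theorem 3.1.** Take expectations in (4.4) with $z=0$, and sum over $t$. Since $\Phi_{N+1}(0)\ge0$ by (4.3),

$$2\sum_{t=1}^N\mathbb E[f(x^{t+1})-f(x^*)]\le\Phi_1(0)=\eta_1\|x^1-x^*\|^2+\|z^1\|_H^2.$$

Convexity of $f$ now gives (3.6).

Next, summing (4.2) gives $NM\underline x^N=u-w$, where

$$u=H(z^{N+1}-z^*)+M\delta^{N+1},\qquad w=H(z^1-z^*)+\sum_{t=1}^N\xi^t.$$

Let $S=\tau^{-1}\sum_{t=1}^N\mathbb E\|M\bar x^t\|^2$. Sum (4.4) with $z=z^*$, and use (1.4), (4.3) and $\Phi_1(z^*)=R^2$ to obtain

$$\mathbb E\|u\|_*^2+cS\le R^2. \tag{4.8}$$

By (4.1) and the orthogonality of martingale differences, $\mathbb E\|w\|_*^2\le R^2+S$. The Cauchy–Schwarz inequality therefore gives

$$\frac{\underline p}{\tau}N^2\,\mathbb E\|M\underline x^N\|^2\le\mathbb E\|u-w\|_*^2\le\Big(1+\frac1c\Big)\mathbb E\big[\|u\|_*^2+c\|w\|_*^2\big]\le\frac{(1+c)^2}{c}R^2. \tag{4.9}$$

For $c=1/6$ the last coefficient is $49/6<9$. This proves the middle inequality of (3.7), and the first is Jensen's inequality.

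Finally, $l_i^2\le\tau p_i\kappa$ and (3.5) imply $C>0$ and $0<\underline C\le\tau/(2\underline p)$. Thus $U\ge\sqrt{\tau/\underline p}\,\sqrt{\eta_1}$ and $V_i\ge\sqrt{\tau/\underline p}\,\sqrt{\tau/p_i}$, so that $B\ge R\sqrt{\tau/\underline p}$. □

The following extensions are not needed for Theorem 3.1.

**Remark 4.1 (Other matrices).** For any nonzero symmetric $M$, the theorem holds with $9/2$ in place of 3. To see this, replace (4.7) by

$$r\le2\|a\|^2+2\|a'\|^2-\tfrac12\|b-2a\|^2.$$

Then $\gamma=2$, and only the general bound $\|M\|^2\le\tau\kappa$ is required. Since $\bar x^t-2\delta^t=x^{t-1}$, we obtain (4.4) with $\frac1{2\tau}\|Mx^{t-1}\|^2$ in place of $\frac c\tau\|M\bar x^t\|^2$, and (3.6) follows as before.

Because $\eta_N\ge\|M\|^2/\tau$, the last two terms of (4.3) at $t=N+1$ add up to at least $\frac1{2\tau}\|Mx^N\|^2$. Hence

$$\mathbb E\|u\|_*^2+\frac1{2\tau}\sum_{t=0}^N\mathbb E\|Mx^t\|^2\le R^2.$$

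Now $\|M\bar x^t\|^2\le6\|Mx^t\|^2+3\|Mx^{t-1}\|^2$ gives (4.8) with $c=1/18$, and (4.9) gives the factor $19/\sqrt{18}<9/2$.

**Remark 4.2 (Small steps).** Suppose also that $\eta_N\ge L_f+2s\kappa$ for some $s>2$, so that (4.5) holds with $2s\kappa$ in place of $4\kappa$. Replace $2/\tau$ by $s/\tau$ in $\Phi_t$, and use

$$r\le s\|a\|^2+s\|a'\|^2-(1-2/s)\|b\|^2.$$

Since $\|M\|^2\le\tau\kappa$, we get (4.4) with $c=1-2/s$. The factor $(1+c)/\sqrt c$ from (4.9) then tends to 2 as $s\to\infty$. Example 5.2 shows that this limit is optimal.

**Remark 4.3 (Nondecreasing weights).** Suppose that $L_f+4\kappa\le\eta_1\le\dots\le\eta_N$, as printed in [5]. The proof of Lemma 4.1 gives (4.4) with $\Phi_{t+1}(z)$ replaced by

$$\Phi_{t+1}(z)-(\eta_{t+1}-\eta_t)\|x^{t+1}-x^*\|^2.$$

By (4.3), this is at least $(\eta_t/\eta_{t+1})\Phi_{t+1}(z)$. So $\mathbb E\Phi_t(z^*)/\eta_t$ is nonincreasing, and $\mathbb E\|x^t-x^*\|^2\le R^2/\eta_1$. The subtracted terms therefore have total expectation at most $(\eta_N/\eta_1-1)R^2$. It follows that (3.6) holds with $(\eta_N/\eta_1-1)R^2/(2N)$ added to its right side, and (3.7) holds with 3 replaced by $3\sqrt{\eta_N/\eta_1}$.

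## 5. Counterexamples

Both examples use the complete graph on $m\ge3$ nodes, with $n=1$, $X=\mathbb R^m$, $\tau=1$ and $p_i=1/m$. Then $M=\lambda\Pi$, where $\lambda=m/(m-1)$ and $\Pi$ is the orthogonal projection onto the vectors with zero sum. In both, $(x^*,z^*)=(0,0)$ is a saddle point.

**Example 5.1 (The residual bound fails for increasing $\eta_t$).** Take $f(x)=\|x\|^2/2$, $x^1=(1,\dots,1)^\top$, $z^1=0$ and $\eta_t=2^t(1+4\kappa)$. By induction, $Mx^t=0$, $z^t=0$ and $x^{t+1}=(1-\eta_t^{-1})x^t$. Since $\sum_t\eta_t^{-1}\le1/2$, every coordinate of every iterate is at least $1/2$. Thus $f(\underline x^N)-f(x^*)\ge m/8$ for all $N$, whereas the right side of (3.6) tends to zero.

**Example 5.2 (No factor below 2 is valid in the consensus bound).** Take $f=0$, $x^1=0$, $z^1=(1,0,\dots,0)^\top$ and constant $\eta_t=\eta$. We let $\eta\to\infty$ with $m$ fixed. Then $\underline C\to m/2$ and $C\to\infty$, so $B=V_1\to m$.

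The means of the iterates obey

$$\mathbb Ez^{t+1}=\mathbb Ez^t+m^{-1}M\,\mathbb E\bar x^t,\qquad \mathbb Ex^{t+1}=\mathbb Ex^t-\eta^{-1}M(\mathbb Ez^t+M\,\mathbb E\bar x^t).$$

Put $e=\Pi z^1$ and $h=\lambda/\sqrt{m\eta}$. Then $\mathbb Ex^t=\sqrt{m/\eta}\,\alpha_te$ and $\mathbb Ez^t=z^1+(\beta_t-1)e$, where $\alpha_0=\alpha_1=0$, $\beta_1=1$ and

$$\beta_{t+1}=\beta_t+h(2\alpha_t-\alpha_{t-1}),\qquad \alpha_{t+1}=\alpha_t-h\beta_t-mh^2(2\alpha_t-\alpha_{t-1}).$$

Choose $N=\lfloor\pi/h\rfloor$. The quantity $\max\{|\alpha_{t-1}|,|\alpha_t|,|\beta_t|\}$ grows by a factor of at most $1+O(h)$ per step. It is therefore bounded for $t\le N+1$, uniformly as $h\to0$. Consequently $\alpha_t-\alpha_{t-1}=O(h)$, and the complex numbers $\zeta_t=\beta_t-\mathrm i\alpha_t$ satisfy

$$\zeta_{t+1}=(1+\mathrm ih)\zeta_t+O(h^2).$$

Hence $\zeta_{N+1}=(1+\mathrm ih)^N+O(h)\to-1$. Summing (4.2) and taking expectations gives

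$$N\,\mathbb E[M\underline x^N]=m(\beta_{N+1}-1)e+M\,\mathbb E\delta^{N+1}\longrightarrow-2me.$$

By Jensen's inequality,

$$\liminf_{\eta\to\infty}\frac{\mathbb E\|M\underline x^N\|}{B/N}\ge2\|e\|=2\sqrt{1-1/m}.$$

The right side exceeds 1 for every $m\ge3$, which refutes the printed bound. It tends to 2 as $m\to\infty$.

Enlarging the constants would not by itself repair the argument in [5]. That argument passes from a bound in expectation for each fixed $z$ to a bound on an expected supremum over $z$. It concludes that $M\underline x^N$ equals, almost surely, the vector

$$v=N^{-1}\big[H(z^{N+1}-z^1)+M\delta^{N+1}\big]$$

of [5, (4.39)]. By (4.2), the correct relation is $M\underline x^N=v-N^{-1}\sum_t\xi^t$. The omitted martingale is already nonzero for $N=1$ whenever $Mx^1\ne0$.

## 6. Conclusion

Both convergence rates of RIPD follow from the one-step inequality (4.4). At $z=0$ it gives the published residual bound. At $z=z^*$ it controls the boundary term and the martingale that make up the consensus error. The published consensus bound becomes valid after multiplication by an absolute constant. The least such constant lies between $2$ and $7/\sqrt6<3$, and we have not determined its exact value.
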